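# A sharp growth condition on the inertial parameters of a hybrid method for the split equality problem in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Shi and Guo proved that an inertial hybrid projection method for the consistent split equality problem in $p$-uniformly convex and uniformly smooth Banach spaces converges strongly if the inertial parameters $\alpha_n$ are bounded. We determine how fast these parameters may grow. For admissible step sizes bounded away from zero, boundedness is replaced by the divergence of series built from the modulus of convexity of the dual space. Given any real sequence $\{\alpha_n\}$ and $1<s\le2$, the method converges for all problems in $s$-uniformly smooth spaces of this kind, all admissible starting points and all such step sizes if and only if $\sum_n(1+|\alpha_n|)^{-s/(s-1)}=\infty$. For nonnegative nondecreasing parameters and $s=2$, the condition is already necessary in the Euclidean plane. In Hilbert spaces we also let the step sizes tend to zero. We obtain a joint condition that is sharp when the inertial parameters are nonnegative and nondecreasing and the lower bounds on the steps are nonincreasing.

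**Keywords:** split equality problem; hybrid projection method; unbounded inertial parameters; strong convergence; Banach space

**Mathematics Subject Classification:** 47J25, 47H09, 46B20

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. The split equality problem (SEP) asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.\tag{1.1}$$

It was introduced in Hilbert spaces by Moudafi [11], and for $B=I$ it is the split feasibility problem of Censor and Elfving [5].

A standard way to obtain norm convergence for such problems is the hybrid method of Haugazeau [8]. In a Hilbert space it reads

$$w_{n+1}=P_{D_n\cap H_n}w_0,\qquad H_n=\{v:\langle w_0-w_n,v-w_n\rangle\le0\},\tag{1.2}$$

where $D_n$ is a half-space containing all solutions. Bauschke and Combettes developed its general theory in Hilbert spaces [3] and for Bregman distances [4]. Recent stochastic and inertial variants appear in [10, 16].

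Inertial extrapolation goes back to Polyak [12] and, for proximal methods, to Alvarez and Attouch [1]. Dong et al. [6] combined it with (1.2) and allowed inertial parameters in an arbitrary bounded interval. Related methods for split problems in Banach spaces were given by Shehu et al. [14] and by Zhou et al. [20]; the latter method retains all earlier half-spaces.

For the SEP, put $S=C\times Q$ and $G=[A,-B]$. Wang, Shi and Guo [17] studied the iteration

$$\begin{cases}Ju_n=Jw_n+\alpha_n(Jw_n-Jw_{n-1}),\\ z_n=\Pi_SJ^{-1}(Ju_n-\rho_ng_n),\qquad g_n=G^*J_p^{E_3}Gu_n,\\ D_n=\{v:\Delta_p(v,z_n)\le\Delta_p(v,u_n)\},\\ H_n=\{v:\langle Jw_0-Jw_n,v-w_n\rangle\le0\},\\ w_{n+1}=\Pi_{D_n\cap H_n}w_0,\end{cases}\tag{1.3}$$

in the notation of Section 2, with step sizes satisfying

$$\epsilon<\rho_n^{q-1}<\frac{q\|Gu_n\|^p}{c_q\|g_n\|^q}-\epsilon\quad\text{for some }\epsilon>0.\tag{1.4}$$

Their main result [17, Theorem 3.5] gives strong convergence to the Bregman projection of $w_0$ onto the solution set. It assumes that the three spaces are $p$-uniformly convex and uniformly smooth and that $\{\alpha_n\}$ is bounded.

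The convergence results known to us for methods of the form (1.3) either assume bounded parameters or restrict $\alpha_n$ in terms of the computed iterates. This leaves the question of which prescribed sequences guarantee convergence. We show that for $s$-uniformly smooth spaces $E_1,E_2$, and steps bounded away from zero, the answer is

$$\sum_{n}\frac1{(1+|\alpha_n|)^{r}}=\infty,\qquad r=\frac s{s-1}.\tag{1.5}$$

The exponent depends on the smoothness of the spaces and not on $p$. Sufficiency rests on the monotonicity properties of Haugazeau's method [3, 4]. Most of the work is in the converse. For every real sequence violating (1.5), whatever its signs and irregularities, we construct a run satisfying (1.4) that stays away from the solution set. In this run $E_1=\ell_s$, $E_2=\mathbb R$, and $E_3$ is a renorming of their product. For nonnegative nondecreasing sequences, a second construction has a Euclidean target and applies to any given $E_1$, with a condition determined by its dual norm.

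Section 2 collects the tools. Section 3 contains the convergence theorem, its converses and the Hilbert space result for vanishing steps. Section 4 treats fixed point and inclusion problems, and Section 5 gives examples.

## 2. Preliminaries

Throughout, $p\ge2$ and $1/p+1/q=1$. The modulus of convexity of a Banach space $X$ is

$$\delta_X(t)=\inf\{1-\|x+y\|/2:\ \|x\|=\|y\|=1,\ \|x-y\|\ge t\}.$$

The space is $p$-uniformly convex if $\delta_X(t)\ge ct^p$ for some $c>0$. It is uniformly smooth exactly when $\delta_{X^*}>0$ on $(0,2]$. It is $s$-uniformly smooth, $1<s\le2$, exactly when $X^*$ is $r$-uniformly convex with $r=s/(s-1)$. These properties pass to the $\ell_p$-sum of two spaces. For $1<s<\infty$, the space $L^s$ is $\max\{2,s\}$-uniformly convex and $\min\{2,s\}$-uniformly smooth [7, 9].

Let $X$ be $p$-uniformly convex and uniformly smooth. The duality mapping $J=J_p^X$ is the gradient of $\frac1p\|\cdot\|^p$, and $J^{-1}$ is the gradient of $\frac1q\|\cdot\|^q$ on $X^*$. Both are uniformly continuous on bounded sets. In an arbitrary Banach space, $J_p$ denotes the subdifferential of $\frac1p\|\cdot\|^p$. The Bregman distance is

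$$\begin{aligned}\Delta_p(x,y)&=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|Jy\|^q\\&=\tfrac1q\|Jy\|^q-\tfrac1q\|Jx\|^q-\langle Jy-Jx,x\rangle.\end{aligned}\tag{2.1}$$

We use the following facts [13, 17], in which $\tau>0$ is a constant:

$$\Delta_p(v,z)-\Delta_p(v,u)=\Delta_p(u,z)+\langle Ju-Jz,v-u\rangle,\tag{2.2}$$

$$\tau\|x-y\|^p\le\Delta_p(x,y)\le\langle Jx-Jy,x-y\rangle.\tag{2.3}$$

For a nonempty closed convex set $K$, the Bregman projection $\Pi_Kx$ minimizes $\Delta_p(\cdot,x)$ over $K$. It is the unique $z\in K$ with

$$\langle Jx-Jz,v-z\rangle\le0\quad\text{for all }v\in K,\tag{2.4}$$

and it satisfies

$$\Delta_p(v,z)\le\Delta_p(v,x)-\Delta_p(z,x)\quad\text{for all }v\in K.\tag{2.5}$$

**Lemma 2.1** ([18]). *There is $c_q>0$ such that, for all $u\in X$ and $g\in X^*$,*

$$\|Ju-g\|^q\le\|Ju\|^q-q\langle g,u\rangle+c_q\|g\|^q.$$

**Lemma 2.2.** *Let $\dim X\ge2$ and $R>0$. There is $c>0$ such that*

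$$\Delta_p(x,y)\ge c\,\delta_{X^*}\Big(\frac{\|Jx-Jy\|}{4R}\Big)\quad\text{whenever }\|Jx\|,\|Jy\|\le R.$$

*Proof.* Put $b=\|Jx-Jy\|$ and $m_t=\max\{\|Jx\|,\|(1-t)Jx+tJy\|\}\le R$. By (2.1), the Xu–Roach inequality [19] in $X^*$ states that

$$\Delta_p(x,y)\ge K_q\int_0^1\frac{m_t^q}{t}\,\delta_{X^*}\Big(\frac{tb}{2m_t}\Big)dt$$

with $K_q>0$. Figiel [7] proved that $\delta_{X^*}(a)/a^2\le K\delta_{X^*}(a')/a'^2$ for $0<a\le a'\le2$, with an absolute constant $K$. Since $q\le2$, the integrand is at least $K^{-1}R^q\delta_{X^*}(tb/2R)$. Now integrate over $[1/2,1]$. □

The next lemma prescribes the duality mapping of a new norm at given points. Its proof adapts the technique of smooth convex interpolation [15] and the averaging of norms [2].

**Lemma 2.3.** *Let $p=2$. Let $\{(a_i,h_i)\}$ be a bounded family in $X\times X^*$ with*

$$\langle h_i,a_i\rangle=1,\qquad\sup_{j\ne i}|\langle h_j,a_i\rangle|<1.$$

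*Then $X$ has an equivalent 2-uniformly convex and uniformly smooth norm whose duality mapping $J_2$ sends each $a_i$ to $h_i$.*

*Proof.* For small $\mu>0$ put

$$b_i=a_i-\mu J^{-1}h_i,\qquad h_i'=\frac{h_i-\mu Jb_i}{\langle h_i-\mu Jb_i,b_i\rangle^{1/2}}.$$

As $\mu\to0$, we have $(b_i,h_i')\to(a_i,h_i)$ uniformly in $i$. Fix $\mu$ such that $|\langle h_j',b_i\rangle|\le\langle h_i',b_i\rangle$ for all $i,j$, and set

$$F(x)=\frac\mu2\|x\|^2+\frac12\sup_j\langle h_j',x\rangle^2.$$

Then $h_i=\mu Jb_i+\langle h_i',b_i\rangle h_i'\in\partial F(b_i)$. The function $F$ is even, 2-homogeneous and strongly convex. Hence its conjugate $F^*$ is even and 2-homogeneous, and has a Lipschitz gradient.

Define an equivalent norm on $X^*$ by $\frac12|h|_*^2=F^*(h)+\frac\mu2\|h\|^2$. Both summands have Lipschitz gradients, and the second is uniformly convex on bounded sets. So $|\cdot|_*$ is 2-uniformly smooth and uniformly convex. The gradient of $\frac12|\cdot|_*^2$ at $h_i$ is $b_i+\mu J^{-1}h_i=a_i$. Since $X$ is reflexive, the dual of $|\cdot|_*$ is the required norm. □

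## 3. Main results

We work under the following assumptions.

- $E_1$ and $E_2$ are nonzero, $p$-uniformly convex and uniformly smooth, and $E=E_1\times E_2$ has the norm $(\|x\|^p+\|y\|^p)^{1/p}$.
- $E_3$ is an arbitrary real Banach space.
- The solution set $\Gamma=\{w\in S:Gw=0\}$ is nonempty.

**Algorithm 3.1.** Let $\{\alpha_n\}_{n\ge1}\subset\mathbb R$. Choose $w_0,w_1\in E$ with $\Gamma\subset H_1$, for instance $w_1=w_0$. For $n\ge1$ perform (1.3), with any $g_n\in G^*J_p^{E_3}Gu_n$ and any $\rho_n>0$ such that

$$\|Ju_n-\rho_ng_n\|\le\|Ju_n\|.\tag{3.1}$$

The requirement $\Gamma\subset H_1$ is also needed to start the induction in [17, Lemma 3.2].

Note that $\langle g_n,u_n\rangle=\|Gu_n\|^p$. By Lemma 2.1, the rule (1.4) therefore implies (3.1) and $\inf\rho_n>0$. One may also take the largest $\rho_n\in\{1,\frac12,\frac14,\dots\}$ satisfying (3.1). This uses neither $\|G\|$ nor $c_q$, and $\inf\rho_n>0$ follows from Lemma 2.1 and $\|g_n\|^q\le\|G\|^q\|Gu_n\|^p$.

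We write $h=\Delta_p(\cdot,w_0)$ and $w^\dagger=\Pi_\Gamma w_0$.

**Lemma 3.2.** *Algorithm 3.1 is well defined, and $\Gamma\subset D_n\cap H_n$ for all $n\ge1$.*

*Proof.* The sets $H_n$ are closed and convex, and so are the sets $D_n$ by (2.2). Put $v_n=J^{-1}(Ju_n-\rho_ng_n)$. If $v\in\Gamma$, then $\langle g_n,v\rangle=0$. Hence (2.5), (2.1) and (3.1) give

$$\Delta_p(v,z_n)\le\Delta_p(v,v_n)=\Delta_p(v,u_n)+\tfrac1q\big(\|Jv_n\|^q-\|Ju_n\|^q\big)\le\Delta_p(v,u_n).$$

Thus $\Gamma\subset D_n$. If also $\Gamma\subset H_n$, then $w_{n+1}$ exists, and (2.4) gives $\Gamma\subset H_{n+1}$. □

**Lemma 3.3.** *The sequence $\{w_n\}$ is bounded and $\sum_n\Delta_p(w_{n+1},w_n)<\infty$. If one weak cluster point of $\{w_n\}$ lies in $\Gamma$, then $w_n\to w^\dagger$.*

*Proof.* By (2.4), $w_n=\Pi_{H_n}w_0$. Since $w_{n+1}$ and $w^\dagger$ lie in $H_n$, (2.5) yields

$$\Delta_p(w_{n+1},w_n)\le h(w_{n+1})-h(w_n),\qquad\Delta_p(w^\dagger,w_n)\le h(w^\dagger)-h(w_n).$$

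So $h(w_n)$ increases to a limit not exceeding $h(w^\dagger)$, and the first two claims follow. If $v\in\Gamma$ is a weak cluster point, then $h(w^\dagger)\le h(v)\le\lim h(w_n)$. Hence $\Delta_p(w^\dagger,w_n)\to0$, and (2.3) applies. □

**Lemma 3.4.** *Each of the following conditions implies $w_n\to w^\dagger$.*

*(i) Along a subsequence, $u_n-w_n\to0$, $z_n-u_n\to0$ and $\|Jz_n-Ju_n\|/\rho_n\to0$.*

*(ii) $\inf\rho_n>0$ and $\liminf\|Ju_n-Jw_n\|=0$.*

*Proof.* (i) Apply (2.4) to $z_n=\Pi_Sv_n$ and $w^\dagger\in S$. This gives $\rho_n\langle g_n,z_n\rangle\le\langle Jz_n-Ju_n,w^\dagger-z_n\rangle$. Along the subsequence, $u_n$, $z_n$ and $g_n$ are bounded, so

$$\|Gu_n\|^p\le\langle g_n,u_n-z_n\rangle+\rho_n^{-1}\|Jz_n-Ju_n\|\,\|w^\dagger-z_n\|\to0.$$

Since $z_n\in S$, every weak cluster point of this subsequence of $\{w_n\}$ lies in $\Gamma$. Now use Lemma 3.3.

(ii) Along a subsequence, $u_n-w_n\to0$. By Lemma 3.3 and (2.3), $w_{n+1}-w_n\to0$. As $w_{n+1}\in D_n$, along the same subsequence

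$$\tau\|w_{n+1}-z_n\|^p\le\Delta_p(w_{n+1},u_n)\to0.$$

Thus $z_n-u_n\to0$ and $Jz_n-Ju_n\to0$, so (i) holds. □

**Theorem 3.5.** *Let $\{w_n\}$ be generated by Algorithm 3.1 with $\inf\rho_n>0$. Suppose that*

$$\sum_n\delta_{E^*}\Big(\frac c{1+|\alpha_n|}\Big)=\infty\quad\text{for every }c\in(0,1].\tag{3.2}$$

*Then $w_n\to\Pi_\Gamma w_0$ strongly. In particular, this holds if $\liminf|\alpha_n|<\infty$, or if $E_1,E_2$ are $s$-uniformly smooth and (1.5) holds.*

*Proof.* By Lemmas 2.2 and 3.3, there is $R>0$ with

$$\sum_n\delta_{E^*}\Big(\frac{\|Jw_n-Jw_{n-1}\|}{4R}\Big)<\infty.$$

Since $\delta_{E^*}$ is nondecreasing, (3.2) forces $\liminf(1+|\alpha_n|)\|Jw_n-Jw_{n-1}\|=0$. Lemma 3.4(ii) completes the proof. □

We turn to the converse. We first choose a sequence of points and then show that it is a run of the algorithm. Put

$$\lambda_n=Jw_0-Jw_n,\qquad n_0=\begin{cases}1,&\alpha_1=0,\\2,&\alpha_1\ne0.\end{cases}$$

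**Lemma 3.6.** *For every $M\ge1$ there is $\beta_M>0$, independent of $G$ and $E_3$, with the following property. Let $S=E$, let $E_3$ be smooth, and let $\{w_n\}_{n\ge0}\subset E$ satisfy $\Gamma\subset H_1$. Define $u_n$ and $g_n$ as in (1.3). If $n_0=2$, assume that $w_2=w_1$ and $\|Gw_1\|<\|Gu_1\|$. Assume that for some $\beta>0$ and all $n\ge n_0$:*

*(a) $\|u_n\|\le M$, $\|g_n\|\le M$ and $\langle g_n,u_n\rangle\ge1/M$;*

*(b) $\langle\lambda_n,w_{n+1}-w_n\rangle=0$, and $\lambda_{n+1}$ is a nonnegative linear combination of $\lambda_n$ and $g_n$;*

*(c) $\beta\le\langle g_n,u_n-w_{n+1}\rangle\le\beta_M$.*

*Then $\{w_n\}$ is generated by Algorithm 3.1 with step sizes that satisfy (1.4) and $\rho_n\le\bar\rho_n$, where $\bar\rho_n^{\,q-1}=q\|Gu_n\|^p/(2c_q\|g_n\|^q)$.*

*Proof.* By (2.2), the step size $\rho$ produces the half-space

$$D_n=\{v:\langle g_n,u_n-v\rangle\ge\theta_n(\rho)\},\qquad\theta_n(\rho)=\frac{\Delta_p\big(u_n,J^{-1}(Ju_n-\rho g_n)\big)}\rho.$$

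The function $\theta_n$ is continuous. By (2.1) and Lemma 2.1,

$$\theta_n(\rho)\le\frac{c_q}q\rho^{q-1}\|g_n\|^q.\tag{3.3}$$

Let $n\ge n_0$. By (a), $\|g_n\|$ and $\bar\rho_n$ lie between positive constants that depend only on $M$ and $E$. Lemma 2.2 therefore gives $\theta_n(\bar\rho_n)\ge\beta_M$ for some $\beta_M>0$ of the same kind. By (c) and the intermediate value theorem, there is $\rho_n\in(0,\bar\rho_n]$ with

$$\theta_n(\rho_n)=\langle g_n,u_n-w_{n+1}\rangle.$$

By (3.3), $\rho_n^{q-1}\ge q\beta/(c_qM^q)$. The point $w_{n+1}$ lies on the boundaries of $D_n$ and $H_n$, whose outer normals are $g_n$ and $\lambda_n$. Hence (b) and (2.4) give $w_{n+1}=\Pi_{D_n\cap H_n}w_0$.

If $n_0=2$, then $\langle g_1,u_1-w_1\rangle\ge\|Gu_1\|^{p-1}(\|Gu_1\|-\|Gw_1\|)>0$. For small $\rho_1\le\bar\rho_1$, (3.3) gives $w_1\in D_1$, so $\Pi_{D_1\cap H_1}w_0=w_1=w_2$. All these steps satisfy (1.4) for a small $\epsilon>0$. □

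The next lemma adds a scalar coordinate to a path in $E_1$. A distant anchor $w_0$ keeps this coordinate almost constant.

**Lemma 3.7.** *Let $E_2=\mathbb R$ and $\chi_0\in E_1^*$, and let $\{\chi_n\}_{n\ge n_0}\subset E_1^*$ be bounded. Put $x_n=J^{-1}\chi_n$ and $\pi_n=\langle\chi_n-\chi_0,x_{n+1}-x_n\rangle$, and assume that*

$$\sum_n|\pi_n|<\infty,\qquad\sup_n|\alpha_{n+1}\pi_n|<\infty.\tag{3.4}$$

*For large $L$ define*

$$Jw_0=(\chi_0,L),\qquad y_{n_0}=1,\qquad y_{n+1}=y_n+\frac{\pi_n}{L-y_n^{p-1}},$$

*and set $w_n=(x_n,y_n)$ for $n\ge n_0$ and $w_1=w_{n_0}$. Then $u_{n_0}=w_1$ and $\langle\lambda_1,w_1\rangle>0$. For $n\ge n_0$,*

$$\langle\lambda_n,w_{n+1}-w_n\rangle=0,\qquad|y_{n+1}-y_n|\le2|\pi_n|/L,$$

*and the scalar components of $w_n,Jw_n,u_n,Ju_n$ are $1+O(1/L)$, uniformly in $n$. If $n_0=2$, the first component of $u_1$ does not depend on $L$, and the modulus of its scalar component tends to infinity with $L$.*

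*Proof.* For large $L$, induction and the first part of (3.4) give $y_n\in[\frac12,2]$ and the bound on $|y_{n+1}-y_n|$. The map $y\mapsto y^{p-1}$ is bi-Lipschitz on $[\frac12,2]$, so (3.4) gives the uniform estimates. The remaining claims follow from $\lambda_n=(\chi_0-\chi_n,L-y_n^{p-1})$, from the definition of $n_0$, and from the fact that the scalar component of $Ju_1$ is $1+\alpha_1(1-L)$. □

For a fixed $\chi\neq0$, call $a/b$ the *slope* of a vector $(a\chi,b)$ with $b>0$. Such a vector is a nonnegative combination of two others whenever its slope lies between their slopes.

**Theorem 3.8.** *Let $1<s\le2$, and let $\{\alpha_n\}$ be any real sequence for which (1.5) fails. Take $p=2$, $C=E_1=\ell_s$ and $Q=E_2=\mathbb R$. There exist a 2-uniformly convex and uniformly smooth space $E_3$, operators $A,B$, and a run of Algorithm 3.1 satisfying (1.4), such that $\operatorname{dist}(w_n,\Gamma)\ge1/2$ for all $n$.*

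*Proof.* The space $E_3$ will be a renorming of $E$, with $Ax=(x,0)$ and $By=(0,-y)$. Then $G$ is the identity and $\Gamma=\{0\}$. Fix $0<\gamma\le\min\{1/256,\beta_{100}/400\}$. Let $e_n$ and $e_n^*$ be the unit vectors of $\ell_s$ and $\ell_r$, and put $f_n=e_n^*+e_{n+1}^*$. On $\ell_r$ the mapping

$$J^{-1}\chi=\|\chi\|^{2-r}\big(|\chi(k)|^{r-2}\chi(k)\big)_k\tag{3.5}$$

is Lipschitz, and $J^{-1}f_n=2^{2/r-1}(e_n+e_{n+1})$.

*Step 1: the path.* Since $|\alpha_n|\to\infty$, we may take a large $N\ge2$ with $|\alpha_n|\ge1$ for $n>N$. For these $n$ set

$$k_n=4^{\,n\bmod3},\qquad d_n=\frac{2^{1-2/r}\gamma k_n}{|\alpha_n|},\qquad\sigma_{n+1}=-\sigma_n\operatorname{sign}\alpha_n,$$

starting from $\sigma_{N+1}=1$. Then $\sum_{n>N}d_n^r<\infty$.

For $n_0<n\le N$, define $d_n=d_{n+1}/(2+2|\alpha_n|)$ by backward recursion. Put $t_{n_0}=4d_{N+1}$ and $t_{n+1}=t_n-d_{n+1}$ for $n_0\le n\le N$. All these $t_n$ are at least $2d_{N+1}$. Let $\chi_0=0$ and

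$$\chi_n=t_nf_{N+1}\quad(n_0\le n\le N+1),\qquad\chi_n=\chi_{n-1}-\sigma_nd_nf_n\quad(n\ge N+1).$$

The two formulas agree at $n=N+1$. Moreover,

$$\sup_n\|\chi_n\|\le10\Big(\sum_{n>N}d_n^r\Big)^{1/r},$$

and the right side tends to $0$ as $N\to\infty$.

The Lipschitz property gives $\pi_n=O(d_{n+1})$, which proves the second part of (3.4). For $n\ge N+2$, the vectors $\chi_n$ and $\chi_{n+1}$ differ in two coordinates, and there both have modulus at most $d_n+d_{n+1}$. Also $\|\chi_n\|\ge\chi_n(N+1)\ge2d_{N+1}$. Hence (3.5) gives $\pi_n=O((d_n+d_{n+1})^r)$ for fixed $N$, which proves the first part.

Let $\{w_n\}$ be given by Lemma 3.7. Below, $o(1)$ denotes a quantity that is arbitrarily small, uniformly in $n\ge n_0$, once first $N$ and then $L$ are large. Thus $w_n=(0,1)+o(1)$.

*Step 2: the normals for $n_0\le n\le N$.* Put $h_n=Ju_n/\|u_n\|$. The first component of $Ju_n$ is $t_n'f_{N+1}$, where $t'_{n_0}=t_{n_0}$ and otherwise $t_n'=t_n-\alpha_nd_n$. In both cases

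$$\tfrac12d_{n+1}\le t_n'-t_{n+1}\le\tfrac32d_{n+1}.$$

The slope of $\lambda_n$ is $-t_n/(L-y_n)$, the slope of $h_n$ is positive, and $0<t_{n+1}<t_n$. For large $L$, therefore, $\lambda_{n+1}$ is a nonnegative combination of $\lambda_n$ and $h_n$. Furthermore,

$$\langle Ju_n,u_n-w_{n+1}\rangle=\|f_{N+1}\|^2t_n'(t_n'-t_{n+1})+O(1/L).\tag{3.6}$$

For these finitely many $n$, the quantity (3.6) is positive when $L$ is large, and it is $o(1)$. Both $u_n$ and $h_n$ equal $(0,1)+o(1)$. For these indices we set $k_n=0$ and $\bar u_n=\bar h_n=(0,1)$.

*Step 3: the normals for $n>N$.* Put

$$h_n=\frac{k_n}{d_{n+1}}(\lambda_{n+1}-\lambda_n)+\frac{1-\gamma k_n^2/2}{L}\lambda_n.$$

Solving for $\lambda_{n+1}$ shows that it is a nonnegative combination of $\lambda_n$ and $h_n$ when $L$ is large. Since $|y_{n+1}-y_n|=O(d_{n+1}/L)$, we have $h_n=\bar h_n+o(1)$ and $u_n=\bar u_n+o(1)$, where

$$\bar h_n=\big(\sigma_{n+1}k_nf_{n+1},\ 1-\gamma k_n^2/2\big),\qquad\bar u_n=\big(\sigma_{n+1}\gamma k_n(e_n+e_{n+1}),\ 1\big).$$

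In particular,

$$\langle h_n,u_n\rangle=1+\gamma k_n^2/2+o(1),\qquad\langle h_n,u_n-w_{n+1}\rangle=\gamma k_n^2+o(1).\tag{3.7}$$

*Step 4: the norm of $E_3$.* Let $m\ne n$ be indices, at least one of which exceeds $N$. Then

$$\langle\bar h_n,\bar u_n\rangle-|\langle\bar h_m,\bar u_n\rangle|\ge\frac\gamma2\Big(k_n^2+k_m^2-2k_mk_n\langle f_{m+1},e_n+e_{n+1}\rangle\Big)\ge\frac\gamma2.\tag{3.8}$$

To see the last inequality, note that the product term vanishes unless $m,n>N$ and $m\in\{n-1,n-2\}$. In that case the pairing is at most $2$, and $k_m,k_n$ are distinct members of $\{1,4,16\}$. Hence $k_n^2+k_m^2-4k_mk_n\ge1$.

Put $a_n=u_n/\langle h_n,u_n\rangle$. By (3.8), the numbers $|\langle h_m,a_n\rangle|$ for these pairs are bounded by a constant less than $1$.

Among the finitely many pairs $(a_n,h_n)$ with $n\le N$, discard repetitions. The remaining $a_n$ are distinct unit vectors near $(0,1)$, and $h_n=Ja_n$. Strict convexity gives $|\langle h_m,a_n\rangle|<1$ for any two of them.

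Lemma 2.3 now provides the space $E_3$, and by homogeneity

$$g_n=\langle h_n,u_n\rangle h_n\qquad(n\ge n_0).$$

*Step 5: conclusion.* Conditions (a), with $M=100$, and (b) of Lemma 3.6 hold. For $n\le N$ we have $g_n=Ju_n$, and (c) follows from (3.6). For $n>N$, (3.7) places $\langle g_n,u_n-w_{n+1}\rangle$ in $[\gamma/2,400\gamma]$, so (c) holds as well.

If $n_0=2$, then $\|Gw_1\|=\|w_1\|$, and $h_2=Jw_1/\|w_1\|$ has norm one in $E_3^*$. Hence $\|Gu_1\|\ge|\langle h_2,u_1\rangle|>\|Gw_1\|$ for large $L$. Finally, $0\in H_1$ because $\langle\lambda_1,w_1\rangle>0$.

By Lemma 3.6, $\{w_n\}$ is a run of the algorithm. Its scalar components are at least $1/2$, which proves the claim. □

For monotone parameters we can prescribe $E_1$ and use a Euclidean target.

**Theorem 3.9.** *Let $E_1$ be any $p$-uniformly convex and uniformly smooth space. Let $\chi_0,\chi\in E_1^*$ with $\chi\ne0$, and put*

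$$\omega(t)=\|\chi_0+t\chi\|^q+\|\chi_0-t\chi\|^q-2\|\chi_0\|^q.$$

*Suppose that $\{\alpha_n\}$ is nonnegative and nondecreasing and that $\sum_n\omega(1/(1+\alpha_n))<\infty$. Take $C=E_1$, $Q=E_2=\mathbb R$ and the Euclidean space $E_3=\mathbb R^2$. Then there exist $A,B$ and a run of Algorithm 3.1 satisfying (1.4) such that $\operatorname{dist}(w_n,\Gamma)\ge1/2$ for all $n$.*

*Proof.* Let $\varphi(t)=\frac1q\|\chi_0+t\chi\|^q$, $\kappa=\varphi'(0)$ and $\psi=\varphi'-\kappa$. The function $\psi$ is continuous and strictly increasing, with $\psi(0)=0$. Hence $\omega$ is positive and increasing on $(0,\infty)$, and so $\alpha_n\to\infty$.

Set $Ax=(\langle\chi,x\rangle,0)$ and $By=(\kappa y,-y)$. Then

$$G(x,y)=(\langle\chi,x\rangle-\kappa y,\ y),\qquad\Gamma=\ker\chi\times\{0\}.$$

For $c\in(0,\frac12]$ and $n\ge n_0$ put

$$\xi_n=\frac c{1+\alpha_{n+1}},\qquad t_n=(-1)^n\xi_n,\qquad\chi_n=\chi_0+t_n\chi.$$

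Then $\pi_n=t_n(\varphi'(t_{n+1})-\varphi'(t_n))$. Since $\xi_{n+1}\le\xi_n$, convexity gives

$$|\pi_n|\le\xi_n\big(\varphi'(\xi_n)-\varphi'(-\xi_n)\big)\le\omega(2\xi_n)/q.$$

Together with $\alpha_{n+1}\xi_n\le c$, this proves (3.4). Let $\{w_n\}$ be given by Lemma 3.7.

The first component of $Ju_n$ is $\chi_0+t_n'\chi$, where $t'_{n_0}=t_{n_0}$ and

$$t_n'=(-1)^n\big(\xi_n+\alpha_n(\xi_n+\xi_{n-1})\big)\qquad(n>n_0).\tag{3.9}$$

Thus $|t_n'|\le3c$. Also $\inf|t_n'|>0$, because $t_n'\neq0$ and $\alpha_n\xi_{n-1}\to c$. Uniformly in $n\ge n_0$,

$$Gu_n=(\psi(t_n'),1)+O(1/L),$$

$$g_n=\|Gu_n\|^{p-2}\big(\psi(t_n')\chi,\ 1-\kappa\psi(t_n')\big)+O(1/L),$$

$$\langle g_n,u_n-w_{n+1}\rangle=\|Gu_n\|^{p-2}\psi(t_n')\big(\psi(t_n')-\psi(t_{n+1})\big)+O(1/L).$$

For large $L$, condition (a) of Lemma 3.6 holds with a constant $M$ independent of $c$. The numbers $t_n'$ and $t_{n+1}$ have opposite signs. So (c) holds if we first take $c$ small and then $L$ large. We also require $|\kappa\psi|\le1/4$ on $[-3c,3c]$.

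The vectors $g_n$ and $\lambda_n$ lie in $\mathbb R\chi\times\mathbb R$ and have positive second components. The slope of $g_n$ has sign $(-1)^n$, and its modulus is bounded below independently of $n$ and of large $L$. The slope of $\lambda_{n+1}$ has the same sign and is $O(1/L)$. The slope of $\lambda_n$ has the opposite sign. This proves (b).

Finally, $\lambda_1$ annihilates $\Gamma$ and $\langle\lambda_1,w_1\rangle>0$, so $\Gamma\subset H_1$. If $n_0=2$, then $\|Gu_1\|>\|Gw_1\|$ for large $L$. Lemma 3.6 applies, and the scalar components of the iterates are at least $1/2$. □

Call $\{\alpha_n\}$ *safe* for a class of problems if every run of Algorithm 3.1 with $\inf\rho_n>0$, on every problem of the class, converges strongly to $\Pi_\Gamma w_0$.

**Corollary 3.10.** *(i) Let $1<s\le2$. A real sequence is safe for the class of all problems (with any $p\ge2$) in which $E_1,E_2$ are $s$-uniformly smooth if and only if it satisfies (1.5).*

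*(ii) Let $\{\alpha_n\}$ be nonnegative and nondecreasing. Let $X\ne\{0\}$ be $p$-uniformly convex. Suppose that either $X$ is 2-uniformly smooth and $s=2$, or $X=L^s$ with $1<s<2$ and $\dim X\ge2$. Then $\{\alpha_n\}$ is safe for the problems with $E_1=X$ and $E_2=\mathbb R$ if and only if it satisfies (1.5).*

*Proof.* Sufficiency is Theorem 3.5, and necessity in (i) is Theorem 3.8. For (ii) apply Theorem 3.9. When $s=2$, take $\chi=\chi_0\ne0$, so that $\omega(t)=O(t^2)$. When $X=L^s$, take disjointly supported unit vectors $\chi_0,\chi\in L^r$, so that $\omega(t)=2(1+t^r)^{q/r}-2=O(t^r)$. □

**Remark 3.11.** We compare these results with [17, Theorem 3.5] and state their limits.

(1) Theorem 3.5 concerns the same iteration. It admits unbounded inertial parameters, an arbitrary space $E_3$ and the larger step range (3.1).

(2) The runs in Theorems 3.8 and 3.9 satisfy all hypotheses of [17] except the boundedness of $\{\alpha_n\}$. Hence Corollary 3.10 also holds within the setting of that paper.

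(3) These runs use $w_1\ne w_0$ and step sizes chosen for the given sequence. We do not claim necessity for constant steps or for $w_1=w_0$. For general real sequences, we do not know whether (1.5) remains necessary when $E_3$ must be a Hilbert space.

The counterexamples persist if $C$ and $Q$ are replaced by sufficiently large balls. For bounded sets, however, a random factor removes every growth restriction.

**Proposition 3.12.** *Let $S$ be bounded and let $\alpha_n=a_n\zeta_n$, where $\{a_n\}$ is any real sequence and the $\zeta_n$ are independent and uniform on $[0,1]$. Suppose that $g_n$ and $\rho_n$ are measurable functions of $\zeta_1,\dots,\zeta_n$ and that $\inf\rho_n>0$. Then $w_n\to\Pi_\Gamma w_0$ almost surely.*

*Proof.* The points $w_n$ and $z_n$ lie in a fixed bounded set. By (2.3), there is $K$ such that $\|Ju_n-Jw_n\|\ge K$ implies $w_n\in D_n$. In that case $w_{n+1}=w_n$, and so $u_{n+1}=w_{n+1}$.

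Given the past, $\|Ju_n-Jw_n\|$ is uniform on an interval $[0,b_n]$, possibly degenerate. For $0<c\le K$, it lies outside $(c,K)$ with conditional probability at least $c/(2K)$. Almost surely this happens infinitely often for each rational $c$. Thus $\liminf\|Ju_n-Jw_n\|=0$, and Lemma 3.4(ii) applies. □

In Hilbert spaces the lower bound on the step sizes can be relaxed as well.

**Theorem 3.13.** *Let $E_1,E_2$ be Hilbert spaces, let $p=2$, and let $\epsilon_n\in(0,1]$. If*

$$\sum_n\Big(\frac{\epsilon_n}{1+|\alpha_n|}\Big)^2=\infty,\tag{3.10}$$

*then every run of Algorithm 3.1 with $\inf\rho_n/\epsilon_n>0$ converges strongly to $P_\Gamma w_0$.*

*Conversely, let $\{\alpha_n\}$ be nonnegative and nondecreasing, let $\{\epsilon_n\}$ be nonincreasing, and suppose that (3.10) fails. Then some run with $E_1=E_2=E_3=\mathbb R$ and $\inf\rho_n/\epsilon_n>0$ stays at distance at least $1/2$ from $\Gamma$.*

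*Proof.* By Lemma 3.3, the numbers $b_n=\|w_n-w_{n-1}\|+\|w_{n+1}-w_n\|$ are square summable. By (3.10), $(1+|\alpha_n|)b_n=o(\epsilon_n)$ along a subsequence. Along it, $u_n-w_n\to0$, and $w_{n+1}\in D_n$ gives

$$\|z_n-u_n\|\le2\|w_{n+1}-u_n\|\le2(1+|\alpha_n|)b_n=o(\epsilon_n).$$

So Lemma 3.4(i) applies.

For the converse take $C=\{0\}$, $Q=\mathbb R$ and $G(x,y)=y$. Then $\Gamma=\{0\}$, and (3.1) holds for all $\rho_n\in(0,2]$. Put

$$\chi_0=0,\qquad\chi_n=t_n=(-1)^n\xi_n,\qquad\xi_n=\frac{\epsilon_n}{10(1+\alpha_{n+1})}.$$

Then $|\pi_n|\le2\xi_n^2$, so (3.4) holds. Let $\{w_n\}$ be given by Lemma 3.7; in particular $\Gamma\subset H_1$.

For $n\ge n_0$ write $u_n=(t_n',y_n')$ and $\eta_n=y_{n+1}-y_n'$. By (3.9) and Lemma 3.7, there is $c'>0$ with

$$c'\epsilon_n\le|t_n'|\le\tfrac3{10},\qquad\xi_{n+1}\le|t_n'|,\qquad|\eta_n|\le4|t_n'|/L.$$

Here the lower bound uses $\inf_n\big(\frac1{1+\alpha_{n+1}}+\frac{\alpha_n}{1+\alpha_n}\big)>0$. Define $\rho_n$ by

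$$\rho_ny_n'=-\eta_n+\big(\eta_n^2+|t_n'|^2+2|t_n'|\xi_{n+1}\big)^{1/2}.$$

For large $L$ the right side lies in $[|t_n'|/2,\,2|t_n'|]$, so $c'\epsilon_n/3\le\rho_n<1$. With $z_n=(0,(1-\rho_n)y_n')$, this choice gives $\|w_{n+1}-z_n\|=\|w_{n+1}-u_n\|$. Thus $w_{n+1}$ lies on the boundaries of $D_n$ and $H_n$.

The outer normal $u_n-z_n=(t_n',\rho_ny_n')$ of $D_n$ has a slope of sign $(-1)^n$ and modulus at least $1/2$. As in the proof of Theorem 3.9, $\lambda_{n+1}$ is a nonnegative combination of this normal and $\lambda_n$. Hence $w_{n+1}=P_{D_n\cap H_n}w_0$.

If $n_0=2$, take $\rho_1=1/2$. For large $L$ we have $w_1\in D_1$, so the first step gives $w_2=w_1$. The sequence is therefore a run of the algorithm, and its second coordinates are at least $1/2$. □

## 4. Applications

In this section all three spaces are Hilbert spaces and $p=2$.

### 4.1. Split equality fixed point problem

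For $i=1,2$, let $T_i:E_i\to E_i$ be quasi-nonexpansive with $I-T_i$ demiclosed at zero. Put $T=T_1\times T_2$, and assume that the closed convex set $\Gamma=\operatorname{Fix}T\cap\ker G$ is nonempty. The following method evaluates $T$ and needs no projection onto $\operatorname{Fix}T$.

**Theorem 4.1.** *In Algorithm 3.1, replace $z_n$ by $T(u_n-\rho_nG^*Gu_n)$, where $\inf\rho_n>0$ and $\rho_n\|G^*Gu_n\|^2\le\|Gu_n\|^2$. If $\sum_n(1+|\alpha_n|)^{-2}=\infty$, then $w_n\to P_\Gamma w_0$. For nonnegative nondecreasing $\{\alpha_n\}$, this condition is necessary for the convergence of all such runs on all such problems.*

*Proof.* Put $v_n=u_n-\rho_nG^*Gu_n$. For $v\in\Gamma$,

$$\|z_n-v\|^2\le\|v_n-v\|^2\le\|u_n-v\|^2-\rho_n\|Gu_n\|^2.\tag{4.1}$$

So Lemmas 3.2 and 3.3 remain valid. As in the proof of Theorem 3.13, $u_n-w_n\to0$ and $z_n-u_n\to0$ along a subsequence. Along it, (4.1) gives $\|v_n-u_n\|^2\le\rho_n\|Gu_n\|^2\to0$. Hence $Tv_n-v_n\to0$ and $Gu_n\to0$. By demiclosedness, $\{w_n\}$ has a weak cluster point in $\Gamma$, and Lemma 3.3 applies.

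For necessity, take $T=I$ and use Theorem 3.9 with $E_1=\mathbb R$ and $c_2=1$. Its steps satisfy $\rho_n\le\bar\rho_n=\|Gu_n\|^2/\|G^*Gu_n\|^2$. □

### 4.2. Split equality variational inclusion problem

Let $M_1$ and $M_2$ be maximal monotone operators on $E_1$ and $E_2$. Assume that $\Gamma=(M_1^{-1}0\times M_2^{-1}0)\cap\ker G$ is nonempty.

**Corollary 4.2.** *For every $\nu>0$, both assertions of Theorem 4.1 hold for this problem with $T_i=(I+\nu M_i)^{-1}$.*

*Proof.* The resolvent $T_i$ is nonexpansive with fixed point set $M_i^{-1}0$, so $I-T_i$ is demiclosed. For necessity take $M_1=M_2=0$. □

## 5. Examples

**Example 5.1.** Let $E_1=L^s$ with $1<s<\infty$ and dimension at least two. Let $E_2=\mathbb R$ and $p=\max\{2,s\}$. By Corollary 3.10(ii), the sequence $\alpha_n=n^a$ with $a\ge0$ is safe exactly when

$$a\le\min\{1/2,\ 1-1/s\}.$$

In Hilbert spaces, $\alpha_n=\sqrt{n\log(n+1)}$ is safe, whereas $\alpha_n=\sqrt n\,\log(n+1)$ is not.

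**Example 5.2.** Let $\{\alpha_n\}$ be nonnegative and nondecreasing and tend to infinity, however slowly. Choose a continuous nondecreasing function $m$ on $[0,\infty)$ that is positive on $(0,\infty)$ and satisfies $m(1/(1+\alpha_n))\le2^{-n}$. Define $\Phi$ by $\Phi''(t)=m(|t|)$ and $\Phi(0)=\Phi'(0)=0$.

Let $E_1^*$ be the plane with unit ball $\{(a,b):a^2+\Phi(b)\le1\}$. This ball is strictly convex and has a $C^2$ boundary, so $E_1$ is 2-uniformly convex and uniformly smooth. Moreover,

$$1\le\|(1,t)\|\le1+\Phi(t)\le1+t^2m(|t|).$$

Theorem 3.9 applies with $\chi_0=(1,0)$ and $\chi=(0,1)$. Thus no unbounded nonnegative nondecreasing sequence is safe for all uniformly smooth spaces at once, and a growth condition must depend on the space, as (3.2) does.

## 6. Conclusions

The inertial hybrid method of [17] tolerates unbounded inertial parameters, at a rate governed by the smoothness of the underlying spaces. For steps bounded away from zero, condition (1.5) characterizes the real sequences that guarantee convergence on the class of $s$-uniformly smooth spaces. In Hilbert spaces, condition (3.10) also admits vanishing steps, and it is exact under the monotonicity assumptions of Theorem 3.13. Necessity for constant steps, and for general real sequences with a Hilbert target space, remains open.

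## References

1. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.
2. E. Asplund, Averaged norms, *Israel J. Math.*, **5** (1967), 227–233.
3. H. H. Bauschke, P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, **26** (2001), 248–264.
4. H. H. Bauschke, P. L. Combettes, Construction of best Bregman approximations in reflexive Banach spaces, *Proc. Amer. Math. Soc.*, **131** (2003), 3757–3766.
5. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, **8** (1994), 221–239.
6. Q. L. Dong, H. B. Yuan, Y. J. Cho, Th. M. Rassias, Modified inertial Mann algorithm and inertial CQ-algorithm for nonexpansive mappings, *Optim. Lett.*, **12** (2018), 87–102.
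7. T. Figiel, On the moduli of convexity and smoothness, *Studia Math.*, **56** (1976), 121–155.
8. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.
9. J. Lindenstrauss, L. Tzafriri, *Classical Banach spaces II*, Springer, 1979.
10. J. I. Madariaga, An abstract stochastic Haugazeau method for best approximation, arXiv:2603.00891, 2026.
11. A. Moudafi, A relaxed alternating CQ-algorithm for convex feasibility problems, *Nonlinear Anal.*, **79** (2013), 117–121.
12. B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.*, **4** (1964), 1–17.
13. F. Schöpfer, T. Schuster, A. K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, *Inverse Probl.*, **24** (2008), 055008.
14. Y. Shehu, P. T. Vuong, P. Cholamjiak, A self-adaptive projection method with an inertial technique for split feasibility problems in Banach spaces with applications to image restoration problems, *J. Fixed Point Theory Appl.*, **21** (2019), 50.
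15. A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.*, **161** (2017), 307–345.
16. M. O. Uba, Perturbation-resilient inertial Krasnosel'skii-type hybrid retractions for generalized nonexpansive mappings, arXiv:2606.00528, 2026.
17. M. Wang, L. Shi, C. Guo, An inertial iterative method for solving split equality problem in Banach spaces, *AIMS Math.*, **7** (2022), 17628–17646.
18. H. K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.*, **16** (1991), 1127–1138.
19. Z. B. Xu, G. F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, *J. Math. Anal. Appl.*, **157** (1991), 189–210.
20. Z. Zhou, B. Tan, S. X. Li, An inertial shrinking projection algorithm for split common fixed point problems, *J. Appl. Anal. Comput.*, **10** (2020), 2104–2120.
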